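# A Short Soundness Proof for Recovering the Joint Distribution from Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random, the observations may fail to determine the joint distribution. Tian's algorithm REJ searches for a formula for the joint, given a Bayesian network with latent variables that describes both the data and the missingness. We give a short, self-contained proof that REJ is sound. Every quantity the algorithm handles is realized as the probability of an event in a single probability space. Its three operations then become additivity, independence, and the chain rule, and no decomposition theorem has to be imported.

## 1 Introduction

Whether a value gets recorded often depends on values that are themselves unrecorded. Even an unlimited sample may then leave the distribution of interest undetermined. Mohan, Pearl, and Tian [1] introduced *m-graphs* to describe such dependencies, and gave conditions under which a distribution can still be recovered. Shpitser, Mohan, and Pearl [2] gave an algorithm for m-graphs without latent variables.

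Tian [3] allowed latent variables and proposed the algorithm REJ. The main theorem of [3] says that REJ is sound. Its proof rests on the theory of c-factors of Tian and Pearl [4], in which a c-factor is a sum of products of conditional probabilities.

In this paper we prove the theorem from the definitions. We attach an event to each variable, so that the c-factor of a set of variables is the probability that all their events occur. Different c-components give independent events. The formula for extracting a c-factor, which is the main imported ingredient of the original proof, is then the ordinary chain rule. The proof covers arbitrary latent structure and every order in which the algorithm may make its choices.

Sections 2 and 3 set up the problem and discuss earlier work. Section 4 constructs the events and states the algorithm and the theorem, and Section 5 concludes. The Supplementary Material contains the proof of the theorem, and an example showing how one step of the algorithm must be read.

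## 2 Missing data model

An m-graph is a directed acyclic graph $G$ on $V\cup L\cup R$. The variables of interest $V$ consist of the fully observed variables $V_o$ and the partially observed variables $V_m$. The variables in $L$ are latent. Each $X\in V_m$ has an indicator $R_X\in R$, equal to $0$ when $X$ is recorded and to $1$ otherwise. We write $R_S=\{R_X:X\in S\}$. The missingness mechanism does not influence the data: no indicator is an ancestor of a variable in $V$.

A *model* assigns a conditional distribution $P(x\mid pa_X)$ to each node $X$, and the joint distribution is their product. As in [3], the variables are discrete, and lower-case letters denote their values.

## 3 Recoverability

The *manifest distribution* consists of the probabilities $P(v_o,s,R_S=0,R_{V_m\setminus S}=1)$ for $S\subseteq V_m$. Following [3], we assume that they are positive.

**Definition 1 (Recoverability)** *A quantity is recoverable in $G$ if any two models with the same positive manifest distribution give it the same value.*

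Let $S\subseteq V_m$ and $O=V_o\cup S\cup R$, and let $o$ be a value of $O$ with $r_S=0$. Then $P(o)$ is the manifest probability for the pattern $r$, summed over the recorded variables in $V_m\setminus S$. So $P(o)$ is recoverable and positive. These are the numbers from which the algorithm starts.

### 3.1 Previous work

The proof in [3] has several layers. Tian and Pearl first show how to marginalize a c-factor [4, Lemma 1]. They then factorize it by partitioning the sums over latent variables, and derive a formula for each factor by induction on the number of variables [4, Lemma 2]. Tian adapts this formula to distributions known only at $R_S=0$ [3, Lemma 2], and finally checks the steps of the algorithm. We keep the final check, and replace the layers beneath it with elementary facts about events.

The device we use is known in causal inference. Random response functions appear in Balke and Pearl [5]. Separating the value a node takes from the value it passes to its children is the idea behind the single world intervention graphs of Richardson and Robins [6]. The closest work is that of Correa, Lee, and Bareinboim [7], who generalize c-factors to probabilities of conjunctions of counterfactual events and extend the Tian–Pearl formula to them. Zhang, Tian, and Bareinboim [8] use the independence of such events across c-components. We claim neither the device nor the c-factor identities as new. Our contribution is the short proof of soundness, which assumes none of these results and needs no causal interpretation of $G$.

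## 4 Recoverability of the joint

### 4.1 A utility lemma

Fix a set $O\subseteq V\cup R$ of *visible* nodes. Call the other nodes *hidden*, and let $H$ be the set of them. For $A\subseteq O$ define

$$Q_O[A](o)=\sum_h\ \prod_{X\in A\cup H}P(x\mid pa_X). \tag{1}$$

We use the following graphical notions from [3, 4].

- $G[A]$ is the subgraph induced on $A\cup H$.
- Two members of $A$ are in the same *c-component* of $G[A]$ if they remain connected when all edges leaving visible nodes are deleted from $G[A]$.
- A set $T\subseteq A$ is *ancestral* in $G[A]$ if no member of $A\setminus T$ has a directed path to $T$ in $G[A]$.
- A visible node is an *effective parent* of $X$ if it has a directed path to $X$, of length at least one, whose internal nodes are all hidden. $Pa^+(A)$ consists of $A$ and the effective parents of its members. $Pa(A)$ consists of $A$ and their ordinary parents.

Now fix a model. For every node $X$ and every value $u$ of its parents, draw $f_X(u)$ from $P(X\mid u)$, all draws being independent. This gives independent random functions $f_X$. We write $\Pr$ for their joint law, which does not depend on $O$.

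Given a value $o$, define a random value $\hat X$ for every node, in topological order, by

$$\hat X=f_X(u),\quad\text{where $u$ gives each visible parent its value in $o$ and each hidden parent $Y$ the value $\hat Y$.}$$

For $X\in O$, let $E_X$ be the event that $\hat X$ equals the value of $X$ in $o$. Put $E_A=\bigcap_{X\in A}E_X$.

**Lemma 1** *Let $A\subseteq O$.*

*(i) $\Pr(E_A)=Q_O[A](o)$. In particular, $\Pr(E_A)\ge\Pr(E_O)=P(o)$.*

*(ii) $E_A$ depends on $o$ only through $Pa^+(A)$. It is unchanged if visible nodes outside $Pa^+(A)$ are declared hidden.*

*(iii) The families $(E_X)_{X\in K}$, as $K$ ranges over the c-components of $G[A]$, are mutually independent.*

*(iv) If $T$ is ancestral in $G[A]$, then $\sum_{a\setminus t}\Pr(E_A)=\Pr(E_T)$.*

*Proof:* (i) The event $E_A\cap\{\hat H=h\}$ says that $f_X(pa_X)=x$ for every $X\in A\cup H$, with all values read from $(o,h)$. Its probability is the summand in Eq. (1).

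(ii) Unwind the definition of $\hat X$. The recursion moves backwards from $X$ through hidden nodes and stops at the effective parents of $X$. It consults only $f_X$, the functions of the hidden nodes it passes, and the values of those effective parents. It reaches no other visible node, so neither the value nor the status of such a node matters.

(iii) If the recursions for two members of $A$ pass a common hidden node, the two paths from that node put them in the same c-component. Hence different c-components consult disjoint sets of random functions.

(iv) Let $X$ be the last member of $A\setminus T$ in a topological order. Since $T$ is ancestral, $X$ is not an effective parent of any member of $A$. Changing $x$ therefore changes neither $\hat X$ nor $E_{A\setminus\{X\}}$. So the events $E_A=E_{A\setminus\{X\}}\cap\{\hat X=x\}$ partition $E_{A\setminus\{X\}}$ as $x$ varies. Sum over $x$, and repeat with $A\setminus\{X\}$. □

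**Example 1** *Take the m-graph $X\to R_Y\to R_X\leftarrow Y$, with $Y$ hidden. The three events are*

$$E_X=\{f_X=x\},\qquad E_{R_Y}=\{f_{R_Y}(x)=r_Y\},\qquad E_{R_X}=\{f_{R_X}(r_Y,f_Y)=r_X\}.$$

*They use different functions, so they are independent. The last does not mention $x$, and it stays the same when $X$ is hidden as well.*

### 4.2 Recoverability algorithm

Figure 1 restates the algorithm of [3], with its tail recursion written as a loop. A call to the subroutine REQ fixes a set $S\subseteq V_m$. It maintains the set $A$ of visible nodes not yet removed, and a table $P'$ indexed by the values $o$ with $r_S=0$. Removed variables may still occur as arguments of $P'$.

Let $An(B)$ consist of $B\cap A$ and its ancestors in $G[A]$. Call a c-component $K$ of $G[A]$ *free* if $K\cap An(R_S)=\emptyset$. For such a $K$, list $A$ as $X_1,\dots,X_n$ in a topological order of $G[A]$ that puts $An(R_S)$ first, and set

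$$\Phi(K)=\prod_{i:\,X_i\in K}\frac{P'_i}{P'_{i-1}},\qquad\text{where}\quad P'_i=\sum_{x_{i+1},\dots,x_n}P'. \tag{2}$$

This is the expression in [3, Eq. (16)], applied to the current table. Here it is only a definition.

---

**Algorithm** REJ

With $V\cup R$ visible, let $A_1,\dots,A_k$ be the c-components of $G[V]$. Call REQ on each $Q_{V\cup R}[A_j]$. If all calls succeed, return the product of their outputs.

**Function** REQ$(Q_{O_0}[C])$

1. With $O_0$ visible, compute $S=Pa^+(C)\cap V_m$. From now on let $O=V_o\cup S\cup R$ be the visible set. Start with $A=O$ and $P'=P(o)$.
2. If $C$ is a free c-component of $G[A]$, return $\Phi(C)$.
3. If $D=A\setminus An(C\cup R_S)$ is nonempty, sum $P'$ over $D$, remove $D$ from $A$, and go to Step 2.
4. Try to recover $Q_O[K]$ for a c-component $K$ of $G[A]$, as follows.
   - (a) If $K$ is free, use $\Phi(K)$.
   - (b) If $C\not\subseteq K$ and $Pa(K)\cap V_m\ne S$, call REQ$(Q_O[K])$. Alternatively, given an identity $Q_O[K]=\sum_{v_m\setminus s}\prod_jQ_{V\cup R}[B_j]$, where the $B_j$ are c-components of $G$ with $V\cup R$ visible, recover each factor by REQ and evaluate the sum.

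   On success, divide $P'$ by the result, remove $K$ from $A$, and go to Step 2.
5. Return FAIL.

Figure 1: Tian's algorithm for recovering $P(V)$.

---

One point is implicit in [3]. A call returns its factor only at $r_S=0$, for its own set $S$. So a factor counts as *recovered* in Step 4(b) when the values of it that the step uses have been returned. This is automatic for the first alternative, where the inner call's $S$ is contained in the caller's. For the second alternative it is a real requirement. The original proof relies on it when it performs the division [3, Eq. (29)], and Section 6.2 shows that the theorem is false without it.

**Theorem 1 (Tian [3])** *REJ is sound. That is, any formula it returns uses only manifest probabilities, and equals $P(v)$ in every model with a positive manifest distribution. In particular, $P(V)$ is recoverable whenever REJ succeeds.*

Section 6.1 contains the proof.

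**Example 2** *In Example 1, the call for $P(x)$ starts from $\Pr(E_X\cap E_{R_Y}\cap E_{R_X})$ at $r_X=0$. An inner call with $X$ hidden finds $\Pr(E_{R_X})=P(r_X\mid r_Y)$. Division removes $E_{R_X}$ and summation removes $E_{R_Y}$, which leaves*

$$P(x)=\Pr(E_X)=\sum_{r_Y}\frac{P(x,r_Y,R_X=0)}{P(R_X=0\mid r_Y)}.$$

## 5 Conclusion

Each call made by REJ starts from the probability of an intersection of events and removes events from it, by summing over a partition or by dividing by the probability of an independent event. Soundness follows from this description. The description also accounts for the points that the recursion raises: the intermediate tables have a fixed meaning, the denominators are positive, and a factor keeps its value when an inner call hides more variables. Like the original theorem, the result concerns successful runs and makes no claim of completeness.

## 6 Supplementary Material

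### 6.1 Proof of Theorem 1

*Proof:* Fix a model with a positive manifest distribution. We show that in every call to REQ, for all $o$ with $r_S=0$,

$$P'=\Pr(E_A)\ \text{ at all times, and the output, if any, is }\Pr(E_C). \tag{3}$$

By Lemma 1(i) and (ii), this output is the requested $Q_{O_0}[C]$, because $Pa^+(C)\subseteq O\subseteq O_0$. We argue by induction on the number of operations executed, including those of inner calls. No denominator below vanishes, since $\Pr(E_B)\ge P(o)>0$ for every $B\subseteq O$.

*Start (Step 1).* We have $P'=P(o)=\Pr(E_O)$. By Section 3, this table is computed from the manifest distribution.

*Extraction (Steps 2 and 4(a)).* Let $K$ be free and let $X_i\in K$. None of $X_i,\dots,X_n$ lies in $R_S$, so the sums $P'_i$ and $P'_{i-1}$ use only entries with $r_S=0$. Initial segments of the order are ancestral. Lemma 1(iv), followed by Lemma 1(iii), gives

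$$\frac{P'_i}{P'_{i-1}}=\Pr\big(E_{X_i}\mid E_{\{X_1,\dots,X_{i-1}\}}\big)=\Pr\big(E_{X_i}\mid E_{K\cap\{X_1,\dots,X_{i-1}\}}\big).$$

Multiplying over $X_i\in K$, the chain rule gives $\Phi(K)=\Pr(E_K)$.

*Summation (Step 3).* The set $D$ is disjoint from $R_S$, so the sum uses only entries with $r_S=0$. The set $A\setminus D$ is ancestral, so the sum equals $\Pr(E_{A\setminus D})$ by Lemma 1(iv).

*Division (Step 4).* The divisor is $Q_O[K]=\Pr(E_K)$. In case (a) this was just shown, and in case (b) it follows from the induction hypothesis for the completed inner calls. By Lemma 1(iii), the quotient is $\Pr(E_A)/\Pr(E_K)=\Pr(E_{A\setminus K})$.

This proves Eq. (3), and shows that every output is computed from manifest probabilities.

Finally, let $V\cup R$ be visible. Since $V$ is ancestral in $G$, Lemma 1 gives

$$P(v)=\sum_r\Pr(E_{V\cup R})=\Pr(E_V)=\prod_j\Pr(E_{A_j}).$$

No indicator belongs to $Pa^+(A_j)$, so the restriction to $r_S=0$ loses no value of $\Pr(E_{A_j})$. The product is therefore exactly what REJ returns. □

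The argument applies entry by entry. It therefore also covers an implementation that continues after Step 4(b) with a partly filled table, and fails only when it needs an absent entry.

### 6.2 Partly recovered factors

A factor known only at some values of the indicators can obstruct later steps. This phenomenon is studied by Bhattacharya et al. [9] and by Guo and Nabi [10]. The next example shows that "recovered" in Step 4(b) cannot be weakened to "the inner calls did not return FAIL". It is not needed for the proof. The graph is the *criss-cross*, whose joint was shown to be non-recoverable by Nabi and Bhattacharya [11].

**Example 3** Add the edge $X\to Y$ to the graph of Example 1, with $V_m=\{X,Y\}$. REJ asks for $P(x)$ and $P(y\mid x)$, and the following run is possible.

- The call for $P(r_X\mid y,r_Y)$ has $S=\{Y\}$. It succeeds at Step 2 and returns the values at $r_Y=0$.
- The call for $P(y\mid x)$ has $S=\{X,Y\}$. It uses those values to remove $R_X$ at Step 4(b), and then succeeds at Step 2.
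- The call for $P(x)$ has $S=\{X\}$. It reaches Step 4(b) with $K=\{R_X\}$ and
$$Q_O[K]=\sum_yP(y\mid x)\,P(r_X\mid y,r_Y).$$

Neither of the two inner calls fails, but the values at $r_Y=1$ have not been returned. If $R_X$ were removed regardless, Step 2 would declare $P(x)$ recoverable, and REJ would declare the joint recoverable.

To see that this is wrong, take $X$ and $Y$ binary, with $Y=X$ with probability $3/4$ for either value of $X$. Let

$$P(x,R_Y=0)=\tfrac14,\qquad P(X=0,R_Y=1)=\tfrac15,\qquad P(X=1,R_Y=1)=\tfrac3{10}.$$

Let $P(R_X=0\mid y,R_Y=0)=\tfrac12$. Let $P(R_X=0\mid y,R_Y=1)$ be $\tfrac7{10}$ for $y=0$ and $\tfrac3{10}$ for $y=1$. The manifest distribution is

$$P(x,y,R_X=0,R_Y=0)=\tfrac18P(y\mid x),\qquad P(y,R_X=1,R_Y=0)=\tfrac18,$$

$$P(x,R_X=0,R_Y=1)=\tfrac3{25},\qquad P(R_X=1,R_Y=1)=\tfrac{13}{50}.$$

It is positive, and it is unchanged when the labels $0$ and $1$ are exchanged in both $X$ and $Y$. That exchange moves $P(X=0)$ from $9/20$ to $11/20$, so the joint is not recoverable.
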